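# Consensus BFGS ALADIN: How Many Agents Delay Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the superlinear convergence of Consensus BFGS ALADIN begins on strongly convex quadratic problems with $N$ agents and $n$ variables. Centralized BFGS has the rate $(Cn/k)^{k/2}$, so its superlinear phase begins within $O(n)$ steps. The consensus method does not inherit this guarantee. Fix the penalty and the spectral bounds, and let $N$ and $n$ be large enough. The worst-case number of rounds until the average contraction factor stays below a sufficiently small constant is then $\Theta(Nn)$ if $N\le2^n$, and $2^{\Theta(n)}$ otherwise. The lower bound uses identity Hessians and one common, non-scalar initial matrix arbitrarily close to the identity. The matching upper bound follows from a global rate $(Cn/\max\{k/N,\ln k\})^{k/2}$. For the default initialization $B_i=\rho I$ we also exhibit a delay of order $Nn$, when $8\le N\le n/2$ and the Hessians are sufficiently close to $\rho I$.

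## 1 Introduction

Quasi-Newton methods suit distributed optimization because they acquire curvature without transmitting matrices. Whether this pays off depends on how soon the curvature takes effect.

### 1.1 The Road to the Lower Bound

Consider the consensus problem
$$\min_{x_i,z\in\mathbb R^n}\ \sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad x_i=z\ \mid\lambda_i. \tag{1}$$
Du and Wang [1] adapt ALADIN [2] to (1). In their *Consensus BFGS ALADIN*, each agent uploads only the minimizer of a proximal subproblem. The master decodes the gradient at that point and maintains one BFGS matrix per agent. They argue that superlinear convergence survives this saving, without giving an explicit rate.

For centralized BFGS, Rodomanov and Nesterov [3] prove rates of the form $(Cn/k)^{k/2}$. This is the natural target for a quantitative version of [1]. All $N$ matrices are updated in every round, so one expects them to be learned in parallel. We show that the target is unattainable, and we identify the size of the delay.

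### 1.2 Delay via Masking

An agent's step is the common motion of $z$ plus a private motion. While the common motion dominates, the BFGS update is almost blind to the private part. We say that the agent is *masked*.

We arrange the agents in a relay. One group learns its Hessian in about $n$ rounds, and the motion it causes in $z$ masks all later groups. When it finishes, this motion collapses and unmasks the next group.

Our contributions, all for quadratic objectives and exact arithmetic, are the following.

a) We construct a relay of up to $N/2$ groups on the least squares objectives $\frac12\|x-h_i\|^2$ used as the first benchmark in [1] (Theorem 1).

b) We prove an explicit global superlinear rate for the unmodified algorithm (Theorem 2).

c) We deduce the order of the round at which superlinear convergence starts (Corollary 1).

d) We give a second relay for $B_i=\rho I$, with $8\le N\le n/2$ and nearly scalar Hessians (Theorem 3).

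### 1.3 Organization

Section 2 recalls the algorithm. Section 3 builds the relay, and Section 4 states the bounds. Section 5 discusses earlier work and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Consensus BFGS ALADIN in a Nutshell

**Algorithm 1** ([1, Algorithm 3]). Choose $\rho>0$, $z^0$, matrices $B_i^0\succ0$, and duals with $\sum_i\lambda_i^0=0$. For $k=0,1,\dots$:

1. Agent $i$ uploads $x_i^k=\arg\min_x f_i(x)+(\lambda_i^k)^\top x+\frac\rho2\|x-z^k\|^2$.
2. The master decodes $g_i^k=\rho(z^k-x_i^k)-\lambda_i^k$. If $k\ge1$, it obtains $B_i^k$ from $B=B_i^{k-1}$, $s=x_i^k-x_i^{k-1}$ and $y=g_i^k-g_i^{k-1}$ by
$$B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}. \tag{2}$$
If $s^\top y\le s^\top Bs/5$, then $y$ is first replaced by $y+\theta(Bs-y)$, with $\theta$ chosen to give equality. The update is skipped if $s=0$.
3. The master broadcasts $z^{k+1}=(\sum_iB_i^k)^{-1}\sum_i(B_i^kx_i^k-g_i^k)$. The new duals are $\lambda_i^{k+1}=B_i^k(x_i^k-z^{k+1})-g_i^k$.

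*Reduced Consensus ALADIN* keeps $B_i^k=\rho I$. We measure the error by the Lyapunov function of [1], assuming $\mathscr L_0>0$:
$$\mathscr L_k=\frac1\rho\sum_i\|\lambda_i^k-\lambda_i^*\|^2+\rho N\|z^k-z^*\|^2,\qquad \mathcal E_k=(\mathscr L_k/\mathscr L_0)^{1/2}.$$

### 2.2 Quadratic Problems and the Starting Round

Let $\mathcal Q(\mu,L)$, with $\mu>0$, be the class of runs in which each $f_i$ is quadratic with Hessian $H_i$, and $\mu I\preceq H_i,B_i^0\preceq LI$. For given $N,n,\rho$, the *starting round* $K(\delta)$ is the least $K$ such that every run in the class has $\mathcal E_k\le\delta^k$ for all $k\ge K$.

Translate so that $z^*=0$, and put
$$E_i^k=B_i^k-H_i,\qquad u_i^k=x_i^k-z^k,\qquad s_i^k=x_i^{k+1}-x_i^k.$$
Step 1 reads $(H_i+\rho I)x_i^k=\rho z^k-(\lambda_i^k-\lambda_i^*)$, and the duals always sum to zero. Together with Step 3 this gives
$$\rho\mathscr L_k=\sum_i\|(H_i+\rho I)x_i^k\|^2,\qquad \Big(\sum_iH_i\Big)z^k=-\sum_i(H_i+\rho I)u_i^k, \tag{3}$$
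$$(H_i+\rho I)u_i^{k+1}=-E_i^k(x_i^k-z^{k+1}),\qquad (B_i^k+\rho I)u_i^{k+1}=E_i^ks_i^k, \tag{4}$$
$$\Big(\sum_iH_i\Big)z^{k+1}=\sum_iE_i^k(x_i^k-z^{k+1}). \tag{5}$$
Equation (5) determines $z^{k+1}$ uniquely. The next lemma extends facts from [3]–[5] to the damped update.

**Lemma 1.** *Let an agent with Hessian $H\succ0$ update its matrix along arbitrary steps.*

*(a) If $\kappa_-H\preceq B^k\preceq\kappa_+H$ with $0<\kappa_-\le1\le\kappa_+$, the same holds for $B^{k+1}$.*

*(b) If $\mu I\preceq H,B^0\preceq LI$, then $\sum_{k:\,s^k\ne0}\|E^ks^k\|^2/\|s^k\|^2\le C(\mu,L)\,n\|E^0\|^2$.*

*Proof.* See Appendix A. ∎

## 3 The Relay

Fix $\rho>0$, $0<\gamma\le10^{-3}$, $n\ge8$, and an integer $J$ with $2(1+\rho)\le J\le N/2$. Put
$$\tau=\frac1{1+\rho},\quad q=\frac{\tau\gamma}2,\quad G=\Big\lfloor\frac N{2J}\Big\rfloor,\quad \nu=\frac{2G}N,\quad\beta=\tau-\nu.$$
Then $1/(2J)\le\nu\le\tau/2\le\beta\le\tau$.

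Let $m$ be the largest odd integer below $n$. We use orthonormal vectors $e_0,\dots,e_m$. The common motion will be along $e_0$, and the private motion in $V=\operatorname{span}(e_1,\dots,e_m)$. All Hessians equal $I$. A leftover coordinate, if there is one, gets the entry $1$ in $B_i^0$ and never moves.

### 3.1 A Chain with Explicit BFGS Iterates

For $1\le l<m$, let $q_l=q^2$ if $l$ is odd and $q_l=q$ if $l$ is even. Let $q_m=0$. Put $a_l=q_l/\tau$, $\alpha_l=a_lq_l$, $c_1=1$ and $c_{l+1}=q_lc_l$. For $1\le l\le m+1$, define on $V$
$$\bar v_l=\sum_{i=l}^mc_ie_i,\qquad \bar S_l=\sum_{i=1}^{l-1}e_ie_i^\top+\sum_{i=l}^m\frac{(e_i-a_ie_{i+1})(e_i-a_ie_{i+1})^\top}{1-\alpha_i}.$$
Write $S=\bar S_1$ and $M=-\tau(S-I)$. Every agent starts from $B^0=\operatorname{diag}(1,S)$.

**Lemma 2.** *With broadcast $z=0$, one round takes the state $(\bar v_l,\bar S_l)$ to $(\bar v_{l+1},\bar S_{l+1})$. Moreover $\|S-I\|\le\gamma$, and every eigenvalue of $M$ has modulus at least $q^4$.*

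*Proof.* For $i\ge l$ we have $(e_i-a_ie_{i+1})^\top\bar v_l=(1-\alpha_i)c_i$. Hence $-\tau(\bar S_l-I)\bar v_l=\bar v_{l+1}$, which is (4). The step is $-c_le_l$, and $\bar S_le_l=(e_l-a_le_{l+1})/(1-\alpha_l)$. So (2) yields $\bar S_{l+1}$.

Let $a=\gamma/2$. The matrix $S-I$ is tridiagonal, with diagonal entries in $[q^4/\tau,3a^2]$. Its $(l,l+1)$ entry lies in $[-1.1a,-a]$ for even $l$, and has modulus at most $2a^2$ for odd $l$. Row sums give $\|S-I\|\le\gamma$.

The Rayleigh quotient of $S-I$ is at least $q^4/\tau$ on the span of the odd $e_l$. It is at most $-a/2$ on the span of the vectors $e_{2i}+e_{2i+1}$, $i\ge1$. The two dimensions sum to $m$, so the Courant–Fischer theorem gives the last claim. ∎

### 3.2 The Ideal Reply

A chain that has just been unmasked leaks slightly into the direction $e_0$. The following sequences describe this leak. Let $p=-M^{-1}e_1=\bar v_1-M^{-1}\bar v_1$. Start from $\bar r_0=\bar\xi_1=0$, $\bar r_1=1/\tau$ and $\bar b_1=p^\top(S-I)p$. For $1\le l\le m$, set
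$$\begin{aligned}\bar\xi_{l+1}&=-\beta\bar r_l, & \bar\sigma_l&=\bar\xi_{l+1}-\bar\xi_l,\\ \bar r_{l+1}&=\alpha_l(\bar r_l-\bar\sigma_l), & \bar b_{l+1}&=\bar b_l+\frac{\bar\sigma_l^2-(1-\alpha_l)(\bar\sigma_l-\bar r_l)^2}{c_l^2}.\end{aligned} \tag{6}$$

**Lemma 3.** *For odd $l<m$,*
$$q^2/4\le|\bar r_{l+2}/\bar r_l|\le2q^2,\qquad |\bar r_{l+1}|\le3\gamma^2\min\{|\bar r_l|,|\bar r_{l+2}|\}.$$
*Furthermore $\bar b_{m+1}\le-\frac12(\bar r_m/c_m)^2$.*

*Proof.* See Appendix B. ∎

**Convention.** Put $\Lambda=Jq^{-m}$. In the rest of this section, the proof of Theorem 1 and Appendix C, $O(X)$ denotes a quantity of norm at most $\Lambda^C|X|$, with $C$ an absolute constant. We write $X\asymp Y$ if each is $O$ of the other. We set $\eta=\Lambda^{-C_1}$, where the absolute constant $C_1$ is chosen last and sufficiently large.

By Lemma 3, the odd terms $\bar r_l$ and the number $\Gamma=\nu\bar b_{m+1}\bar\xi_{m+1}$ are all $\asymp1$.

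### 3.3 A Family of Broadcasts

Let $P=m+2$ and $T_j=(j-1)P$. *Segment* $j$ consists of the times $T_j+l$ with $0\le l\le m+1$. We prescribe a signal $\zeta^0=1,\zeta^1,\dots,\zeta^{JP}$. Writing $Z_j=\zeta^{T_j}$, it is given for $1\le j\le J$ by
$$\zeta^{T_j+l+1}=\begin{cases}\eta^2Z_j(\nu\bar r_l+\chi_{j,l}),&0\le l\le m,\\ \eta^4Z_j(\Gamma+\chi_{j,l}),&l=m+1.\end{cases} \tag{7}$$
The parameter $\chi$ ranges over the box $\mathcal X$ defined by $|\chi_{j,l}|\le\sqrt\eta$ for $l\le m$ and $|\chi_{j,m+1}|\le|\Gamma|/2$.

*Test agent* $j$ starts from $x^0=e_0+v_j$, with $v_j\in V$, and from the matrix $B^0$. It receives $z^k=\zeta^ke_0$ for $k\ge1$ and evolves by (4) and (2). Its *reply* is its contribution to the $e_0$ component of (5):
$$r_j^k=e_0^\top E^k(x^k-z^{k+1}).$$

**Lemma 4.** *For each $j\le J$ one can choose $v_j=v_j(\chi)$, with $\|v_j\|\le1$, so that the replies $r_j^k$, $k<JP$, are continuous on $\mathcal X$ and the following hold at $k=T_i+l$.*

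*(a) If $i=j$, then $|r_j^k/(\eta^2Z_j)-\bar r_l|\le\sqrt\eta+O(\eta)$ for $l\le m$, and $r_j^k=\eta^4Z_j(\Gamma/\nu+O(\sqrt\eta))$ for $l=m+1$. Also $\|x^{T_{j+1}}\|\asymp Z_{j+1}$.*

*(b) If $i\ne j$, then $r_j^k=O(\eta^3Z_i)$ for $l\le m$, and $r_j^k=O(\eta^5Z_i)$ for $l=m+1$.*

*Proof.* See Appendix C. ∎

Thus agent $j$ almost reproduces the signal in its own segment, and is almost silent in all others.

## 4 Convergence Analysis

### 4.1 The Lower Bound

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\rho>0$, $0<\gamma\le10^{-3}$, $n\ge8$, and let $J$ be an integer with $2(1+\rho)\le J\le N/2$. Put $q=\gamma/(2+2\rho)$. There are data $h_1,\dots,h_N$ and a symmetric $B^0$ with $\|B^0-I\|\le\gamma$ such that Algorithm 1, run on $f_i(x)=\frac12\|x-h_i\|^2$ from $z^0=0$, $\lambda_i^0=0$, $B_i^0=B^0$, satisfies*
$$\mathcal E_k\ge(q^n/J)^{C_0\lceil k/n\rceil}\qquad\text{for all }k\le Jn.$$

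*Proof.* Define $\Phi(\chi)$ by
$$\nu\sum_{j=1}^Jr_j^{T_i+l}=\begin{cases}\eta^2Z_i(\nu\bar r_l+\Phi_{i,l}),&l\le m,\\ \eta^4Z_i(\Gamma+\Phi_{i,l}),&l=m+1.\end{cases}$$
By Lemma 4, $\Phi$ is continuous, $|\Phi_{i,l}|\le\nu\sqrt\eta+O(\eta)$ for $l\le m$, and $\Phi_{i,m+1}=O(\sqrt\eta)$. Since $\nu\le1/2$, it maps $\mathcal X$ into itself. Brouwer's theorem gives a fixed point. At this point, by (7),
$$\zeta^{k+1}=\nu\sum_jr_j^k\qquad(0\le k<JP). \tag{8}$$

For each $j$, give $G$ agents the datum $v_j/\tau$ and $G$ agents the datum $-v_j/\tau$. All other agents get the datum $0$. Then $z^*=0$. Start from $\lambda_i^0=0$ and $z^0=e_0/(1-\tau)$. The first uploads are $e_0\pm v_j$ and $e_0$, respectively. Translating the data and the iterates moves $z^0$ to the origin, as the theorem requires.

Suppose the broadcasts follow the signal. The map that fixes $e_0$ and negates $V$ commutes with $B^0$. Hence the two halves of each group remain mirror images, and their $V$ components cancel in (5). The agents with datum $0$ stay on the $e_0$ axis and contribute nothing. Thus (5) reduces to (8). By uniqueness and induction, Algorithm 1 does broadcast the signal.

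By (3), $\mathcal E_k^2=\sum_i\|x_i^k\|^2/\sum_i\|x_i^0\|^2$, and the denominator is at most $2N$. Lemma 4(a) and (7) therefore give $\mathcal E_{jP}\ge\Lambda^{-C_0j}$ for $j\le J$.

Finally, Lemma 1(a) gives $\|E_i^k\|\le\gamma$, so (4) and (5) imply $\mathcal E_{k+1}\le3\gamma\mathcal E_k$. As $P\ge n$, we have $\mathcal E_k\ge\mathcal E_{jP}$ for $j=\lceil k/n\rceil$. ∎

**Remark 1.** For $J\le2^n$ and $n\le k\le Jn$, the instance satisfies $(q/2)^{2C_0k}\le\mathcal E_k\le(3\gamma)^k$. It converges quickly, and we have not optimized $C_0$. What the theorem shows is that the rate remains linear for $Jn$ rounds.

### 4.2 A Matching Global Rate

**Theorem 2.** *Every run in $\mathcal Q(\mu,L)$ with $\max_i\|B_i^0-H_i\|\le\gamma$ satisfies*
$$\mathcal E_k\le\left(\frac{C\gamma^2n}{\max\{k/N,\ \ln k\}}\right)^{k/2}\qquad(k\ge1).$$
*Here $C$ depends only on $\mu,L,\rho$, and $\gamma$ need not be small.*

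*Proof.* See Appendix D. ∎

**Corollary 1.** *Fix $\rho>0$ and $0<\mu<1<L$. There are $\delta_0>0$ and $n_0$ such that, for $0<\delta<\delta_0$ and $N,n\ge n_0$,*
$$\frac n3\min\{N,2^n\}\le K(\delta)\le\min\{C'Nn,\ e^{C'n}\},$$
*where $C'$ depends only on $\mu,L,\rho,\delta$.*

*Proof.* Use Theorem 1 with $\gamma=\min\{10^{-3},1-\mu,L-1\}$ and $J=\min\{\lfloor N/2\rfloor,2^n\}$. At $k=Jn$ it gives $\mathcal E_k\ge\delta_0^k$ with $\delta_0=(q/2)^{C_0}$. The upper bound follows from Theorem 2. ∎

**Remark 2.** At $k=Jn$, Theorem 1 also gives $\mathcal E_k\ge q^{C_0k}k^{-C_0k/n}$, and $J$ can grow with $N$. So in any fixed dimension $n>\max\{7,2C_0\}$, no bound $(C/k)^{k/2}$ holds uniformly in $N$, even if $C$ depends on $n$.

**Remark 3.** The delay is caused by the private evaluation points. Suppose the agents upload $\nabla f_i(z^k)$ instead, which is a message of the same size. Then $x_i^k=z^k$, and all agents share one step $s^k$. Equation (5) gives
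$$\|z^{k+1}\|\le C\|z^k\|\cdot\frac1N\sum_i\frac{\|E_i^ks^k\|}{\|s^k\|}.$$
Lemma 1(b), with the Jensen and AM–GM inequalities, then yields $\|z^k\|\le(C\gamma^2n/k)^{k/2}\|z^0\|$ for every $N$.

### 4.3 The Default Initialization

**Theorem 3.** *Let $\rho>0$ and $8\le N\le n/2$. For every sufficiently small $\varepsilon>0$, depending on $N$ and $n$, there are quadratics with $\|H_i/\rho-I\|\le5\varepsilon$ that have the following property. Started from $z^0=0$ and $\lambda_i^0=0$, Reduced Consensus ALADIN has $\mathcal E_k\le(2\varepsilon)^k$, while Algorithm 1 with $B_i^0=\rho I$ has*
$$\mathcal E_k\ge N^{-1-2k/n}\,\varepsilon^k\qquad\text{for all }k<\lfloor N/2\rfloor\,n/2.$$

*Proof.* See Appendix E. ∎

For large $n$, the BFGS updates therefore improve on the guarantee of the reduced method by at most about a factor of two per round, averaged over roughly $Nn/4$ rounds.

## 5 Related Work

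Later work on Consensus ALADIN studies local convergence with updated matrices, and global convergence with constant matrices [6], [7] or finitely many updates [8]. To our knowledge, no explicit superlinear rate or lower bound on its start was known for Algorithm 1.

One matrix per summand goes back to Griewank and Toint [9], and is used in IQN [10] and DAve-QN [11]. Explicit rates are known for greedy distributed and incremental methods [12], [13]. These select their update directions using Hessian information that Algorithm 1 does not have.

Recent lower bounds for BFGS treat a single function with line search. They concern the rate without strong convexity [14] and the least Q-order [15]. Neither involves a number of agents.

Several of our tools are classical.

- Lemma 1 rests on Fletcher's eigenvalue property [4] and the Byrd–Nocedal potential [5].
- The $k/N$ part of Theorem 2 follows the scheme of [3].
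- The chain in Lemma 2 exploits the hereditary property of BFGS along conjugate steps [16].
- Prescribing a trajectory and then fitting an instance to it is also the approach of [15].
- Splitting a path among machines, as in Theorem 3, follows Arjevani and Shamir [17].

The new ingredients are the masking relay and the $\ln k$ bound that is uniform in $N$.

**Table 1.** Starting round on quadratics with fixed spectral bounds.

| Method | Starting round |
|---|---|
| Centralized BFGS [3] | $O(n)$ |
| Per-agent BFGS at a shared point (Remark 3) | $O(n)$ |
| Algorithm 1, $N\le2^n$ (Corollary 1) | $\Theta(Nn)$ |
| Algorithm 1, $N\ge2^n$ (Corollary 1) | $2^{\Theta(n)}$ |

## 6 Conclusion & Outlook

Consensus BFGS ALADIN converges globally and superlinearly on strongly convex quadratics. In the worst case, however, its agents learn one after another, and the delay grows linearly in $N$ until it is exponential in $n$.

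Two questions remain open. We have not extended Theorem 3 to fixed $\varepsilon$ or to $N>n/2$. Also, in a fixed dimension, the best bound on $\mathcal E_k^{1/k}$ that is uniform in $N$ is located only between the orders $k^{-C_0/n}$ and $(\ln k)^{-1/2}$.

## Appendix A: Proof of Lemma 1

The update is invariant under linear changes of variables and under scaling of $s$. So take $H=I$ and $\|s\|=1$, which changes only the constant in (b).

Write $Bs=bs+r$ with $r\perp s$. The update is (2) with $y=\tilde Hs$, where $\tilde H=(1-\theta)I+\theta B$. Here $\theta=0$ if $b<5$, and $\theta=(b/5-1)/(b-1)\in[0,1/5]$ otherwise.

(a) For every $x$,
$$x^\top B^+x=\min_t\,(x-ts)^\top B(x-ts)+\frac{(s^\top\tilde Hx)^2}{s^\top\tilde Hs}.$$
The same identity holds with $\tilde H$ in place of both $B$ and $B^+$. Hence $B\preceq\kappa\tilde H$ with $\kappa\ge1$ implies $B^+\preceq\kappa\tilde H$. Since $t/(1-\theta+\theta t)$ is increasing, we may take $\kappa=\kappa_+/(1-\theta+\theta\kappa_+)$. Then $\kappa\tilde H\preceq\kappa_+I$. The lower bound is symmetric.

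(b) Let $\psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$, and recall that $\det B^+=\det B\cdot s^\top y/b$. An undamped update decreases $\psi$ by $b-1-\ln b+\|r\|^2/b$. A damped update has $y=(b/5)s+\theta r$, and decreases $\psi$ by at least
$$\tfrac45(b+\|r\|^2/b)-\ln5\ge\tfrac25(b+\|r\|^2/b).$$
By (a), $\mu/L\le b\le L/\mu$. So each decrease is at least a constant times $(b-1)^2+\|r\|^2=\|Es\|^2$. Since $\psi(B^0)\le Cn\|E^0\|^2$, summing proves (b). ∎

## Appendix B: Proof of Lemma 3

By (6), $\bar r_{l+1}=\alpha_l((1+\beta)\bar r_l-\beta\bar r_{l-1})$. Let $l<m$ be odd and suppose $|\bar r_{l-1}|\le|\bar r_l|$, as holds for $l=1$. Then
$$|\bar r_{l+1}|\le3(q^4/\tau)|\bar r_l|. \tag{9}$$
Next, $\bar r_{l+2}=(q^2/\tau)((1+\beta)\bar r_{l+1}-\beta\bar r_l)$. The first term in the bracket has modulus at most $\tau|\bar r_l|/4$, and $\tau/2\le\beta\le\tau$. This proves the ratio bounds. Together with (9), they give the bound on $\bar r_{l+1}$ and continue the induction.

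Put $\omega_l=\bar r_l/c_l$. For $l<m$ we have $\alpha_l(\bar\sigma_l-\bar r_l)^2/c_l^2=\tau\omega_{l+1}^2$, and $\alpha_m=0$. Summing (6) gives
$$\bar b_{m+1}=\bar b_1-\tau\omega_1^2+(\tau-1-2\beta)\sum_{l=1}^m\omega_l^2+\sum_{l=1}^m\frac{2\beta\bar r_l\bar r_{l-1}}{c_l^2}.$$
Here $\tau-1-2\beta\le-1$. A term of the last sum is at most $6\gamma^2\omega_l^2$ for odd $l$. By (9), it is at most $6\omega_{l-1}^2$ for even $l$.

For odd $l$ we have $|\omega_{l+2}|\ge|\omega_l|/(4q)$. So the odd terms $\omega_l^2$ with $l<m$ sum to at most $32q^2\omega_m^2$. Since $m\ge7$, also $|\bar b_1|\le q^{-4}/\tau\le4^6q^2\omega_m^2$. As $2q\le\gamma\le10^{-3}$, these positive contributions total less than $\omega_m^2/2$. ∎

## Appendix C: Proof of Lemma 4

We drop the agent index. Put $u^k=x^k-\zeta^ke_0$, including at $k=0$. Let $\Delta_k=\zeta^{k+1}-\zeta^k$, $t_0=0$ and $t_k=\Delta_k/\Delta_{k-1}$. At $k=T_i+l$, Lemma 3 and (7) give:

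- $\Delta_k=-Z_i(1+O(\eta^2))$ for $l=0$, and $\Delta_k\asymp\eta^2Z_i$ for $l\ge1$;
- $t_k=O(\eta^2)$ for $l=0,1$;
- $|t_k+1|\le1/10$ for even $l\ge2$, and $|t_k|\le1/10$ for odd $l\ge3$.

By Lemma 1(a), $\|E^k\|$ is nonincreasing and at most $\gamma$. Hence damping never occurs and $E^ks^{k-1}=0$. With (4), we obtain
$$u^{k+1}=-\tau E^k(u^k-\Delta_ke_0),\qquad r^k=-e_0^\top u^{k+1}/\tau, \tag{10}$$
$$E^ke_0=-E^k(u^k-u^{k-1})/\Delta_{k-1}\quad(k\ge1),\qquad E^0e_0=0. \tag{11}$$
Put $T=T_j$ and $A=\eta Z_j$.

**Part 1: Before segment $j$.** Equations (10) and (11) combine to the exact recursion
$$u^{k+1}=-\tau E^k\big(u^k+t_k(u^k-u^{k-1})\big). \tag{12}$$
Let $\hat u^k\in V$ solve (12) with $M$ in place of $-\tau E^k$, starting from $\hat u^0=v_j$. Along an eigenvector of $M$ with eigenvalue $\varphi$, the ratios of successive components satisfy
$$\pi_1=\varphi,\qquad\pi_{k+1}=\varphi(1+t_k-t_k/\pi_k).$$
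Induction with the three cases for $t_k$ shows that $|\pi_{k+1}|\ge1/2$ when $l\ge2$ is even, and that $|\varphi|/2\le|\pi_{k+1}|\le3|\varphi|/2$ otherwise. In particular $|\pi_k|\ge q^4/2$ for all $k$.

So there is a unique $v_j$ with $\hat u^{T+1}=A\bar v_1$. It is continuous in $\chi$, and
$$\|\hat u^k\|\le Y_k:=2|A|(2/q^4)^{T+1-k}\qquad(k\le T+1).$$
In particular $\|v_j\|\le\Lambda^{Cj}\eta^{4j-3}\le1$.

Assume inductively that $\|u^i\|\le2Y_i$ for all $i\le k$, where $k\le T$. Take $1\le i\le k$, and let $i-1$ lie in segment $j-d$, so that $d\ge1$. Then
$$Y_{i-1}\le\Lambda^{Cd}|A|,\qquad \epsilon_i:=Y_{i-1}/|\Delta_{i-1}|\le\Lambda^{Cd}\eta^{4d-1}.$$
Thus $s^{i-1}\ne0$, and its direction is within $C\epsilon_i$ of $\pm e_0$. By (11), $\|E^ie_0\|\le C\epsilon_i$.

An update along a unit vector $s$ changes $E$ by at most $C\|Es\|$. Hence $\|E^i-E^{i-1}\|\le C(\epsilon_{i-1}+\epsilon_i)$, where $\epsilon_0=0$. Summing over the earlier segments gives
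$$\|E^i-E^0\|\le\Lambda^{Cd}\eta^{4d-1}.$$
Let $D^i=u^i-\hat u^i$, so that $D^0=D^1=0$. Since $\|M\|\le\gamma$ and $|t_i|\le1.1$, (12) implies
$$\|D^{i+1}\|\le\max\{\|D^i\|,\|D^{i-1}\|\}+\Lambda^{Cd}\eta^{4d-1}|A|.$$
Summing again yields $D^{k+1}=O(\eta^3A)$, uniformly in $k$. This is smaller than $Y_{k+1}$, which closes the induction.

By (10), $r^k=O(\eta^3A)=O(\eta^4Z_j)$ for all $k\le T$. This proves (b) for $i<j$, and (a) for $l=0$. Using $t_T=O(\eta^2)$, we also have
$$u^T=A(M^{-1}\bar v_1+O(\eta^2)),\quad u^{T+1}=A(\bar v_1+O(\eta^3)),\quad E^T=E^0+O(\eta^3). \tag{13}$$

**Part 2: Segment $j$.** Divide the iterates and the signal by $A$, and count time from $T$. The matrices are unaffected. Write
$$x^l=(\xi^l,v^l),\qquad B^l=\begin{pmatrix}1+b^l&(w^l)^\top\\w^l&S^l\end{pmatrix},\qquad\sigma^l=\xi^{l+1}-\xi^l.$$
By (13), $s^0$ is a nonzero multiple of $e_0-\eta p+O(\eta^3)$. Since $(S-I)p=e_1/\tau$, the update (2) gives
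$$b^1=\eta^2\bar b_1+O(\eta^3),\qquad w^1=\eta e_1/\tau+O(\eta^3),\qquad S^1=S+O(\eta^2).$$
Also $v^1=\bar v_1+O(\eta^3)$ and $\xi^1=\eta\chi_{j,0}+O(\eta^3)$.

We compare rounds $l=1,\dots,m$ with the trajectory of Lemma 2. After vectors are divided by $c_l$, the reference step is a unit vector. One round is then a map whose first and second derivatives are bounded by an absolute constant, on a ball of absolute radius. Passing from $c_l$ to $c_{l+1}$, for $l<m$, costs a factor at most $q^{-2}$. Errors are therefore amplified by at most $(C/q^2)^m=O(1)$ in total.

The initial deviation and the inputs are $O(\eta)$. So the state stays within $O(\eta)$ of the reference and within $O(\eta^2)$ of the linearized solution, and no step vanishes. The variables $\xi,w,\zeta$ enter the updates of $v,S,b$ only at second order. Hence $v^l-\bar v_l$, $S^l-\bar S_l$ and $b^l$ are $O(\eta^2)$ for $1\le l\le m+1$.

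Substituting these bounds in (2) and (10) gives, for $1\le l\le m$,
$$\begin{aligned}r^l&=\bar v_l^\top w^l+O(\eta^3),\qquad \xi^{l+1}=\zeta^{l+1}-\tau r^l,\\ w^{l+1}&=w^l-(e_l-a_le_{l+1})e_l^\top w^l-a_le_{l+1}\sigma^l/c_l+O(\eta^3),\\ b^{l+1}&=b^l+\frac{(\sigma^l)^2-(1-\alpha_l)(\sigma^l-c_le_l^\top w^l)^2}{c_l^2}+O(\eta^4).\end{aligned}$$
Up to $O(\eta^3)$, the first two lines are solved by $r^l=\eta\tilde r_l$, $\xi^l=\eta\tilde\xi_l$, $w^l=\eta\tilde r_le_l/c_l$ and $w^{m+1}=0$. Here $\tilde r_0=0$, $\tilde r_1=1/\tau$ and
$$\tilde\xi_{l+1}=\nu\bar r_l+\chi_{j,l}-\tau\tilde r_l,\qquad\tilde r_{l+1}=\alpha_l(\tilde r_l-\tilde\xi_{l+1}+\tilde\xi_l).$$
For $\chi=0$ this is (6). Since $5\alpha_l\le1$, induction gives $|\tilde r_l-\bar r_l|\le\sqrt\eta$ and $|\tilde\xi_l-\bar\xi_l|\le2\sqrt\eta$. The third line then gives $b^{m+1}=\eta^2(\bar b_{m+1}+O(\sqrt\eta))$.

Since $\bar v_{m+1}=0$ and $\bar S_{m+1}=I$, both $v^{m+1}$ and $E^{m+1}$ are $O(\eta^2)$. Therefore
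$$r^{m+1}=b^{m+1}(\xi^{m+1}-\zeta^{m+2})+(w^{m+1})^\top v^{m+1}=\eta^3(\Gamma/\nu+O(\sqrt\eta)).$$
By (10), $v^{m+2}=O(\eta^4)$. Because $\tau/\nu\ge2$,
$$\xi^{m+2}=\eta^3\big(\Gamma+\chi_{j,m+1}-\tau\Gamma/\nu+O(\sqrt\eta)\big)\asymp\eta^3.$$
This completes (a). Finally, $s^{m+1}=-\eta\tilde\xi_{m+1}e_0+O(\eta^2)$ is nonzero, and the secant equation gives $E^{m+2}e_0=O(\eta^3)$.

**Part 3: After segment $j$.** Return to the original units. From now on $E^k=O(\eta^2)$. Part 2 proves, for $i=j+1$, that
$$\xi^{T_i}\asymp Z_i,\qquad v^{T_i}=O(\eta Z_i),\qquad E^{T_i}e_0=O(\eta^3). \tag{14}$$
Given (14), equation (10) yields $u^{T_i+1}=O(\eta^3Z_i)$, and then $u^{T_i+l}=O(\eta^4Z_i)$ for $2\le l\le m+1$. By (11), $E^{T_i+m+1}e_0=O(\eta^4)$. Using (10) and (11) once more,
$$u^{T_{i+1}}=O(\eta^6Z_i)=O(\eta^2Z_{i+1}),\qquad E^{T_{i+1}}e_0=O(\eta^4).$$
This restores (14) with a spare factor $\eta$, so the constants do not grow with $i$. The bounds on $u$, together with (10), prove (b) for $i>j$.

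The step at $l=0$ is nonzero by (14). For $l\ge1$, the term $\Delta_ke_0$ dominates $u^{k+1}-u^k$. Thus no step vanishes in any of the three parts, and the replies are continuous in $\chi$. ∎

## Appendix D: Proof of Theorem 2

Here constants depend on $\mu,L,\rho$. By Lemma 1(a), all $B_i^k$ and their inverses are uniformly bounded. Let $U^k=(\|u_i^k\|)_{i\le N}$, and let $\Pi=\mathbf1\mathbf1^\top/N$.

By (3) and (5), both $\|z^k\|$ and $\|z^{k+1}\|$ are at most a constant times the mean of $U^k$. Consequently $\mathscr L_k$ and $\|U^k\|^2$ agree up to constant factors. The first identity in (4) gives $\|s_i^k\|\le C((I+\Pi)U^k)_i$. The second, with Lemma 1(b), gives the entrywise inequality
$$U^{k+1}\le A_k(I+\Pi)U^k,\qquad A_k=\operatorname{diag}(a_{ik})\ge0,\qquad\sum_ka_{ik}^2\le D:=Cn\gamma^2\ \text{ for each }i.$$
It remains to bound the norm of $W=A_{k-1}(I+\Pi)\cdots A_0(I+\Pi)$.

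Since $\sum_l\|A_l\|^2\le ND$, the AM–GM inequality gives $\|W\|\le(4ND/k)^{k/2}$.

For the second bound, let $k\ge2$ and expand $W$ into $2^k$ terms. Up to a final factor $\Pi$, each term has the form $F_r\Pi F_{r-1}\Pi\cdots\Pi F_1$. Here $F_h$ is the product of the $A_l$ over an interval $I_h$ of length $t_h\ge1$, and these intervals partition $\{0,\dots,k-1\}$.

Put $p_{ih}=D^{-1}\sum_{l\in I_h}a_{il}^2$, and let $\bar p_h$ be its mean over $i$. Then $p_{ih}\le1$ and $\sum_h\bar p_h\le1$. By AM–GM,
$$(F_h)_{ii}\le(D/t_h)^{t_h/2}p_{ih}^{1/2}.$$
Because $\Pi F_h\Pi=(\operatorname{tr}F_h/N)\Pi$, each of the $R=\max\{r-2,0\}$ interior factors contributes only its mean diagonal entry. The squared norm of the term is thus at most
$$D^k\prod_ht_h^{-t_h}\prod_{1<h<r}\bar p_h\le\Big(D\,\frac rk\,R^{-R/k}\Big)^k,$$
by convexity of $t\ln t$ and AM–GM, with $0^0=1$.

If $R\le\sqrt k$, then $r/k\le3/\sqrt k\le3/\ln k$. Otherwise $r\le3R$, and with $x=R/k$,
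$$(r/k)R^{-R/k}\le3xe^{-(x\ln k)/2}\le3/\ln k.$$
Summing the $2^k$ terms gives $\|W\|\le(12D/\ln k)^{k/2}$. ∎

## Appendix E: Proof of Theorem 3

Scaling the objectives reduces the claim to $\rho=1$. Asymptotic notation here refers to $\varepsilon\to0$ with $N,n$ fixed.

**The instance.** Let $J=\lfloor N/2\rfloor$ and $P=\lceil n/2\rceil$. Choose orthonormal *public* vectors $a_0,\dots,a_J,b_1,\dots,b_J$ and *private* vectors $e_1,\dots,e_{P-2}$. They fit in $\mathbb R^n$ because $N\le n/2$. The two agents of pair $j\le J$ receive the paths
$$(p_0,\dots,p_P)=(a_{j-1},\pm e_1,\dots,\pm e_{P-2},b_j,a_j),$$
one with all plus signs and one with all minus signs. Let $A_i=\sum_{l<P}(p_lp_{l+1}^\top+p_{l+1}p_l^\top)$, and let $A_i=0$ for an unpaired agent. Define $H_i$ by $(H_i+I)^{-1}=(I-\varepsilon A_i)/2$. Then $\|A_i\|\le2$ and $E_i^0=-2\varepsilon A_i+O(\varepsilon^2)$.

Take $f_i(x)=\frac12x^\top H_ix$, $\lambda_i^0=0$ and $z^0=2a_0$. A translation moves $z^0$ to the origin. The vectors $d_i^k=(H_i+I)x_i^k$ satisfy
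$$d_i^0=2a_0,\qquad x_i^k=\tfrac12(I-\varepsilon A_i)d_i^k,\qquad d_i^{k+1}=d_i^k+(B_i^k+I)(z^{k+1}-x_i^k). \tag{15}$$
If $B_i^k=I$ throughout, one round multiplies each $d_i$ by $-\varepsilon A_i$ and then reflects the tuple about its mean. The reflection is an isometry, so (3) gives the bound for the reduced method.

**Supports.** Now run Algorithm 1. By mirror symmetry, $z^k$ lies in the public span. The matrix $B_i^k-I$ involves only coordinates that have appeared in some $x_i^t$ or $d_i^t$ with $t\le k$. So $z^{k+1}$ involves only public coordinates that have appeared in this way.

By (15), the support advances along a path by at most one vertex per round. By induction, $z^k$ has no component along $a_j$, or along any later public vertex, while $k<jP$. During this time every pair after the $j$th has $x_i^k=z^k$ for $k\ge1$, takes steps in $\ker A_i$, and keeps $B_i^k=I$.

**Leading terms.** We claim that at $k=(j-1)P+l$, with $0\le l<P$, all $x_i^k$ are $O(\varepsilon^k)$ and the following hold.

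- Pair $j$ has $x_i^k=c_k\varepsilon^kp_l+o(\varepsilon^k)$, with $|c_k|\ge\frac12(2/N)^{j-1}$. It has $E_i^k=-2\varepsilon A_i^{(l)}+o(\varepsilon)$, where $A_i^{(l)}$ is the adjacency matrix of the subpath $p_l,\dots,p_P$.
- Earlier pairs have $E_i^k=o(\varepsilon)$.

This holds at $k=0$ with $c_0=1$. For the induction step, later pairs have $E_i^kx_i^k=0$ by the support argument. Equations (4) and (5) give
$$z^{k+1}=\frac1N\sum_iE_i^kx_i^k+o(\varepsilon^{k+1}),\qquad x_i^{k+1}=z^{k+1}-\tfrac12E_i^kx_i^k+o(\varepsilon^{k+1}).$$
If $p_{l+1}$ is private, the two contributions to $z^{k+1}$ cancel, and $c_{k+1}=c_k$. If $p_{l+1}$ is public, the coefficient of pair $j$ is multiplied by $1-4/N\ge1/2$. In that case every other agent has the leading term $-(4/N)c_k\varepsilon^{k+1}p_{l+1}$. So pair $j+1$ starts with a coefficient at least $2/N$ times the starting coefficient of pair $j$, in modulus.

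For a unit step $s$, the update (2) reads
$$E^+=(I-ss^\top)E(I-ss^\top)+O(\varepsilon^2).$$
Pair $j$ steps in the direction $\pm p_l+o(1)$, which removes $p_l$ from its path. After $l=P-1$ its error matrix is $o(\varepsilon)$, and it stays so by Lemma 1(a). The step of pair $j+1$ from time $jP-1$ to $jP$ has direction $\pm b_j+o(1)$. Since $b_j$ is not on that pair's path, its matrix changes by $o(\varepsilon)$. This proves the claim.

By (3), for $k<JP$,
$$\mathcal E_k\ge(1-o(1))\sqrt{2/N}\,|c_k|\,\varepsilon^k\ge N^{-1-k/P}\varepsilon^k$$
once $\varepsilon$ is small enough. Since $P\ge n/2$, the theorem follows. ∎
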